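# Multi-Agent Path Finding For Large Agents On Proximity Roadmaps Has A Complexity Threshold At √3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent path finding for large agents (LA-MAPF), labeled disks of radius $r$ move one at a time along the straight edges of a graph drawn in the plane. The problem is PSPACE-complete, but the known reductions use disconnected graphs whose edges are picked by hand. Roadmaps are often built differently: one chooses points at least $\delta$ apart and joins them by a fixed rule. We ask how large the agents can be before planning on such a roadmap becomes hard. The answer is the same for every polynomial-time rule whose output contains the relative neighborhood graph, including the Gabriel graph, the Delaunay triangulation and the complete graph. If $r\le\frac{\sqrt3}{4}\delta$, solvability can be decided, and a plan produced, in polynomial time. For every fixed rational ratio $r/\delta\in(\frac{\sqrt3}{4},\frac12]$, the problem is PSPACE-complete. More generally, the algorithm is complete whenever $2r\le\delta$ and the edges that no agent can obstruct connect the graph, however many other edges can be obstructed.

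## 1 Introduction

Multi-agent path finding (MAPF) asks for a collision-free way to bring several agents to their goal vertices in a graph. For point agents that move one at a time on an undirected graph, a solution can be found in polynomial time whenever one exists [12]. In MAPF for large agents (LA-MAPF) [13], the graph is drawn in the plane and the agents are disks, so a standing agent can obstruct an edge that passes near it. Agafonov and Yakovlev [2] proved that LA-MAPF is NP-hard and suggested looking for layouts on which it is easier. Zhang, Kamiyama and Yoshiwatari [18] then proved it PSPACE-complete.

Both reductions place vertices very close together and deliberately leave them unconnected. A roadmap builder that spaces its points and joins neighbors would never produce such a graph. This suggests a question: *if the points are at least $\delta$ apart and the edges come from a standard proximity rule, how large can the agents be before LA-MAPF becomes intractable?*

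Agent size matters on these roadmaps even when it is small compared with $\delta$. Take $r=1/2$ and the complete graph on
$$A=(0,0),\quad B=(10,1.1),\quad C=(20,0.6),\quad D=(30,0).$$
Only $AB$, $BC$ and $CD$ can never be obstructed, and on this path agents cannot change their order. Yet two agents on $A$ and $B$ can trade places. The first takes the edge $AD$, which requires only $C$ and $D$ to be empty. The second steps to $A$, and the first walks back to $B$. With three agents, only the three path edges are ever usable, although point agents could be permuted freely. A complete algorithm can therefore neither discard the obstructable edges nor ignore the obstructions.

We answer the question for every polynomial-time rule whose output contains the relative neighborhood graph.

* If $r\le\frac{\sqrt3}{4}\delta\approx0.433\,\delta$, there is a complete polynomial-time planner.
* For every fixed rational $r/\delta\in(\frac{\sqrt3}{4},\frac12]$, the problem is PSPACE-complete. This holds even though standing agents never overlap, and even if all but three agents start at their goals.

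The planner needs only that $2r\le\delta$ and that the edges which cannot be obstructed connect the graph. The hardness proof builds one point set that works for all the rules at once, including the complete graph.

## 2 Related works

This paper draws on work about large agents and on the theory of pebble motion.

**Planning For Large Agents.** Li et al. [13] introduced LA-MAPF and solved it by conflict-based search, which can take exponential time. Dergachev and Yakovlev [5] adapted Push and Rotate to graphs whose vertices are more than $2r$ apart. Their algorithm is incomplete, and they left a complete one as future work. Theorem 13 gives a complete polynomial-time algorithm under one further assumption. Theorem 14 shows that their spacing assumption alone does not allow one unless P = PSPACE.

Disk motion in continuous domains has its own hardness results [1] and algorithms under separation assumptions [7]. Our constant has appeared as a design parameter: Chinta, Han and Yu [4] route unit disks on a triangular grid of side $4/\sqrt3$. For slightly larger disks, a step on that grid requires both common neighbors to be empty, as in the lattice gas of Jäckle and Krönig [10]. To our knowledge, the constant has not been identified as a complexity threshold.

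**Pebble Motion And Complexity.** The use of permutation groups for pebble motion is classical [12], and we rely on the theory for trees of Auletta et al. [3]. Permutations of bounded support generate groups of polynomial diameter [6, 14]. We use this idea through the collecting argument of Dietzmann's lemma. Our lower bound starts from the nondeterministic constraint logic (NCL) of Hearn and Demaine [9], and borrows their device of making a local change and then undoing the computation. Table 1 compares the results.

| Publication | Agents | Graph | Complexity |
|---|---|---|---|
| Kornhauser et al. [12] | points | undirected | P |
| Agafonov, Yakovlev [2] | $2r>\delta$ | disconnected | NP-hard |
| Zhang et al. [18] | $2r>\delta$ | disconnected, plane | PSPACE-complete |
| This paper | $2r\le\delta$ | connected by clear edges | P |
| This paper | $r/\delta\le\sqrt3/4$ | any proximity rule | P |
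| This paper | $\sqrt3/4<r/\delta\le1/2$ | any proximity rule | PSPACE-complete |

*Table 1: Complexity of deciding solvability. The terms are defined in Section 3.*

## 3 Problem Statement

Let $G$ be an undirected graph with straight edges on a set $V\subset\mathbb Q^2$ of $n\ge2$ points. The *spacing* $\delta$ is the least distance between two points of $V$. There are $k$ labeled agents, each a disk of rational radius $r$. We always assume $2r\le\delta$, so every placement of the agents on distinct vertices is a valid *configuration*. An unoccupied vertex is a *hole*.

A vertex $w\notin\{u,v\}$ *obstructs* the segment $uv$ if its distance from the segment is less than $2r$. An edge is *clear* if no vertex obstructs it. As in [2], one agent moves at a time. A *move* $u\to v$ along an edge is legal if $u$ is occupied, and $v$ and all vertices obstructing $uv$ are holes. A *plan* is a sequence of legal moves. LA-MAPF asks whether a plan leads from a start configuration $C_0$ to a goal configuration $C_{\rm goal}$. Plans can be reversed, and their legality depends only on the set of occupied vertices.

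The *lune* of $uv$ is the set of points $w$ with $|uw|<|uv|$ and $|vw|<|uv|$. The *relative neighborhood graph* $\mathrm{RNG}(V)$ joins the pairs whose lune contains no point of $V$ [16]. By induction on $|uv|$, any two points $u,v\in V$ are joined by a path of RNG edges, each of length at most $|uv|$.

A *proximity rule* is a polynomial-time algorithm that maps $V$ to a graph on $V$ containing $\mathrm{RNG}(V)$. The RNG itself, the Gabriel graph, the Delaunay triangulation and the complete graph are examples.

**Lemma 1.** *If $r\le\frac{\sqrt3}{4}\delta$, every vertex obstructing $uv$ lies in the lune of $uv$.*

*Proof.* Scale so that $\delta=1$, and let $w$ be at distance $y<2r\le\sqrt3/2$ from the segment. Since $|uw|,|vw|\ge1$, the point of the segment nearest to $w$ is interior. Its distances $a,b$ from $u,v$ satisfy $a^2,b^2\ge1-y^2>1/4$. Hence
$$|uv|^2-|uw|^2=2ab+b^2-y^2>\tfrac12+\tfrac14-\tfrac34=0,$$
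and likewise for $|vw|$. ∎

So for $r\le\frac{\sqrt3}{4}\delta$ all RNG edges are clear. As the introductory example shows, the other edges may still decide solvability.

## 4 Reduction Of LA-MAPF To Group Membership

In this section we assume that $G$ has a spanning tree $T$ of clear edges and that there are at least two holes.

### 4.1 Tree moves

For a permutation $\pi$ of the agents, let $\pi C$ be the configuration in which $\pi(x)$ stands where $x$ stands in $C$. A plan from $C$ to $C'$ also takes $\pi C$ to $\pi C'$. Let $\mathcal C$ be the set of configurations reachable from $C_0$ by moves along $T$, and put
$$H=\{\pi:\pi C_0\in\mathcal C\},\qquad \Gamma=\{\pi:\pi C_0\text{ is reachable from }C_0\text{ in }G\}.$$
A *plan for* $\pi$ is a plan from $C_0$ to $\pi C_0$. Concatenating plans for $\pi$ and $\sigma$ gives a plan for $\pi\sigma$, so $H\le\Gamma$ are groups. For any $C\in\mathcal C$, we have $\pi C\in\mathcal C$ iff $\pi\in H$.

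We use three known facts about point agents.

* **(F1)** On any graph, reachability can be decided, and a plan found, in polynomial time [12].
* **(F2)** On a tree, any occupied set can be turned into any other set of the same size, by a plan found in polynomial time [3, Theorem 3].
* **(F3)** If $\pi\in H$ and $\pi(x)\ne x$, then the transposition $(x\ \pi(x))$ is in $H$ [3, Theorem 4] (see also [17, Section 4]). Thus $H$ is generated by its transpositions.

By (F2) we can compute $C\in\mathcal C$ and $\pi$ with $C_{\rm goal}=\pi C$. The instance is solvable iff $\pi\in\Gamma$. The difficulty is to find generators of $\Gamma$, because an edge may be usable from exponentially many occupied sets.

A *junction* is a vertex of degree at least three in $T$. The *branches* at a vertex $w$ are the components of $T-w$.

**Lemma 2.** *In a configuration of $\mathcal C$, let $x$ stand on a junction $w$, and let two branches at $w$ contain holes. If $y$ stands in a third branch with no agent between it and $w$, then $(x\ y)\in H$.*

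*Proof.* By moves inside the three branches, vacate the neighbors $w_1,w_2$ of $w$ in the first two and bring $y$ to the neighbor $w_3$ in the third. Walk $x$ to $w_1$, $y$ to $w_2$, $x$ to $w_3$, and $y$ to $w$. Then reverse the preparatory moves. ∎

### 4.2 Cycles

Let $u\to v$ be a move along an edge outside $T$ that is legal in some $C\in\mathcal C$. Let $P$ be the path from $u$ to $v$ in $T$. List the agents on $P$ in order as $x_1,\dots,x_m$, so $x_1$ is on $u$, and let $q$ be the vertex of $x_m$. The *cycle* of this move is the permutation $\gamma=(x_1\ x_2\ \cdots\ x_m)$.

**Lemma 3.** *$\Gamma$ is generated by $H$ and the cycles.*

*Proof.* After the move, walk $x_2$ along $P$ to the former vertex of $x_1$, then $x_3$ to the former vertex of $x_2$, and so on. Finally walk $x_1$ from $v$ to $q$. The result is $\gamma C$. Hence $\gamma\in\Gamma$, and the move itself ends in $\gamma\mathcal C$.

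Let $\Gamma'$ be generated by $H$ and the cycles. The union of the sets $\pi\mathcal C$ over $\pi\in\Gamma'$ is therefore closed under all legal moves. For $\sigma\in\Gamma$ we get $\sigma C_0\in\pi\mathcal C$ with $\pi\in\Gamma'$, so $\sigma\in\pi H\subseteq\Gamma'$. ∎

From now on we consider only cycles with $m\ge2$. Call a cycle *loose* if $H$ contains either

* a transposition $(x_i\ x_{i+1})$ with $i<m$, or
* a transposition $(x_i\ z)$ with $z\notin\{x_1,\dots,x_m\}$.

Otherwise call it *rigid*. If $\gamma$ is loose, conjugating this transposition by powers of $\gamma$ yields all $(x_j\ x_{j+1})$ or all $(x_j\ z)$. So every transposition of two agents of a loose cycle is a product of $O(k)$ such conjugates.

**Lemma 4.** *If $P$ has a junction after $u$ and no later than $q$, then $\gamma$ is loose.*

*Proof.* Let $w$ be such a junction, and let $x_i$ be the last agent before it. Slide $x_{i+1}$ back to $w$. The branch ahead contains the hole $v$, the branch behind contains $x_i$, and there is at least one side branch.

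If a side branch has a hole, Lemma 2 gives $(x_i\ x_{i+1})\in H$. Otherwise let $z$ be the agent next to $w$ in a side branch. If the branch behind has a hole, Lemma 2 gives $(x_{i+1}\ z)\in H$.

In the remaining case all holes, at least two, lie ahead. Vacate the next vertex of $P$, move $x_{i+1}$ there, and move $x_i$ to $w$. Now there are holes both ahead and behind, so $(x_i\ z)\in H$. ∎

**Lemma 5.** *For rigid cycles $\gamma,\gamma'$, the commutator $[\gamma,\gamma']=\gamma^{-1}\gamma'^{-1}\gamma\gamma'$ moves at most four agents.*

*Proof.* Let $\gamma$ arise from $C$ as above. By Lemma 4, the vertices of $P$ after $u$, up to and including $q$, have degree two in $T$. Extend the path from $u$ to $q$ to a maximal path $K$ whose inner vertices have degree two. We claim that no sequence of tree moves from $C$ takes any $x_i$ out of $K$.

While these agents remain in $K$, they keep their order and no other agent gets between them. Consider the first exit. An agent $x\in\{x_1,x_m\}$ stands on a junction $w$ at an end of $K$. It is about to enter a branch $\beta'$ other than the branch $\beta$ containing $K-w$, so $\beta'$ has a hole.

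The branch $\beta$ also has a hole. Indeed, either $x$ came to $w$ from $\beta$, or $x$ has stood on $w=u$ from the beginning and $v\in\beta$. In both cases the number of holes in $\beta$ has not changed since.

Take a third branch. If it has a hole, Lemma 2 swaps $x$ with its neighbor in the list $x_1,\dots,x_m$. If it is full, Lemma 2 swaps $x$ with an agent outside the list. Both contradict rigidity, which proves the claim.

In particular, in $C_0$ the agents of a rigid cycle are exactly the agents on some path of $T$, in order. Two paths of a tree are disjoint or meet in a path. So if $\gamma$ and $\gamma'$ share any agents, these form an interval $z_1,\dots,z_t$ of both lists, in the same or in opposite order.

If the order is the same, $\gamma\gamma'$ and $\gamma'\gamma$ agree on all agents except possibly $z_{t-1}$, $z_t$, $\gamma^{-1}(z_1)$ and $\gamma'^{-1}(z_1)$. If it is opposite, apply this to $\gamma'^{-1}$ and note that $[\gamma,\gamma']$ is conjugate to $[\gamma,\gamma'^{-1}]^{-1}$. ∎

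### 4.3 Representatives

For $p\in P\setminus\{v\}$, let $T_p$ be the branch at $p$ that contains $v$.

**Lemma 6.** *Let $P$ be a path ending at $v$ in a tree $T$, and let $Q\subseteq P\setminus\{v\}$. Let $S,S'$ be vertex sets of equal size that contain $Q$ and avoid $v$. If $|S\cap T_p|=|S'\cap T_p|$ for all $p\in Q$, then tree moves can turn the occupied set $S$ into $S'$ so that every agent on $Q$ ends where it began.*

*Proof.* We use induction on $|Q|$, the empty case being (F2). Let $p$ be the vertex of $Q$ nearest to $v$. The branch $T_p$ has a hole, so we can vacate the successor of $p$ by moves inside $T_p$ and move the agent from $p$ there.

Apply the induction hypothesis in the tree $T-T_p$, with $p$ in the role of $v$, to $Q\setminus\{p\}$ and the sets $S\setminus(T_p\cup\{p\})$ and $S'\setminus(T_p\cup\{p\})$. All the relevant counts have dropped by the same number, $|S\cap T_p|+1$. Then return the agent to $p$ and rearrange $T_p$ by (F2). ∎

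Suppose the occupied sets of $C,C'\in\mathcal C$ satisfy the hypothesis of Lemma 6. Then some $\eta\in H$ maps the agent on $p$ in $C$ to the agent on $p$ in $C'$, for all $p\in Q$ at once.

Given a legal move $u\to v$, the occupied set $S$, and a vertex $p\in S\cap P$, define the *signature*
$$(u,\ v,\ q,\ p,\ m,\ |S\cap T_u|,\ |S\cap T_p|).$$
There are polynomially many candidate signatures. Each requires $S$ to contain $u,p,q$ and to avoid both the obstructors of $uv$ and the part of $P$ after $q$. It also fixes the sizes of $S$, $S\cap P$, $S\cap T_u$ and $S\cap T_p$. The sets $P,T_u,T_p$ cut $V$ into at most eight parts. By trying all numbers of agents in these parts, we find such an $S$ in polynomial time if one exists.

For each realizable signature with $m\ge2$, choose one such $S$ and reach it from $C_0$ by (F2). Call the resulting cycle a *representative*. The proof of Lemma 3 supplies a plan for it of polynomial length.

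**Lemma 7.** *$\Gamma$ is generated by $H$ and the representatives.*

*Proof.* Let $\Gamma_0$ be the group they generate, and let $\gamma=(x_1\cdots x_m)$ be any cycle.

Suppose $P$ has a junction after $u$ and no later than $q$. Fix $i>1$, let $p$ be the vertex of $x_i$, and take the representative with the same signature. It is loose by Lemma 4, so $\Gamma_0$ contains the transposition of its agents on $u$ and $p$. By Lemma 6 with $Q=\{u,p\}$, this transposition is conjugate under $H$ to $(x_1\ x_i)$. As this holds for all $i$, we get $\gamma\in\Gamma_0$.

Suppose there is no such junction, and take the representative with the same signature for $p=u$. In both configurations, slide the agents on $P$ back onto the set $Q$ of the first $m$ vertices of $P$. The vertices of $Q\setminus\{u\}$ have degree two. So in both configurations the branches ahead of the vertices of $Q$ contain $j,j-1,\dots,j-m+1$ agents, where $j=|S\cap T_u|$. By Lemma 6, $\gamma$ is conjugate under $H$ to the representative.

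Lemma 3 now gives $\Gamma_0=\Gamma$. ∎

### 4.4 Plans

Membership in a permutation group given by generators is decidable in polynomial time. For a member, the algorithm also returns a *straight-line program*: a polynomial-length sequence of products and inversions that computes it from the generators [8, 15]. Expanding this program directly could give an exponentially long plan, which line 5 below avoids.

**Algorithm 1** (planning with a clear spanning tree).

1. Find a tree plan from $C_0$ to a configuration $C$ with $C_{\rm goal}=\pi C$.
2. Find all transpositions in $H$, with plans, by (F1).
3. Compute the representatives, with plans.
4. If $\pi$ is not in the group generated in lines 2 and 3, return NO.
5. Compute a plan for $\pi$ by Lemma 8, append the plan from line 1, and return the result.

**Lemma 8.** *Given $\pi\in\Gamma$, a plan for $\pi$ can be computed in polynomial time.*

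*Proof.* Let $\gamma_1,\dots,\gamma_s$ be the rigid representatives. Let $\Sigma$ consist of all $\Gamma$-conjugates of the transpositions in $H$ and of the commutators $[\gamma_i,\gamma_j]$. By Lemma 5, each member of $\Sigma$ moves at most four agents. So it has order at most four, and $|\Sigma|=O(k^4)$. Breadth-first search, conjugating by one generator at a time, lists $\Sigma$ with a polynomial-length plan for each member.

Every loose representative is an explicit product of polynomially many members of $\Sigma$. Thus all our generators are short words in the letters $\gamma_i$ and $\Sigma$. Any word in these letters can be shortened as follows, in time polynomial in its length and $n$.

1. Move the letters $\sigma\in\Sigma$ to the right, using $\sigma\gamma_i=\gamma_i(\gamma_i^{-1}\sigma\gamma_i)$.
2. Sort the letters $\gamma_i$, using $\gamma_i\gamma_j=\gamma_j\gamma_i[\gamma_i,\gamma_j]$. Each of the quadratically many exchanges creates one letter of $\Sigma$, which we move to the right. Reduce the exponents to obtain $\gamma_1^{e_1}\cdots\gamma_s^{e_s}W$, where $e_i<k$ and $W$ is a word over $\Sigma$.
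3. While some letter $\sigma$ occurs in $W$ at least $\operatorname{ord}(\sigma)$ times, move that many occurrences to the front of $W$, leftmost first, using $\tau\sigma=\sigma(\sigma^{-1}\tau\sigma)$. Then delete them. Each round shortens $W$.

The result has at most $sk+3|\Sigma|$ letters. Evaluate the straight-line program for $\pi$ on words, shortening after every operation. To invert a word, reverse it and replace each letter by its inverse, written as a positive power. Finally replace each letter by its plan. ∎

## 5 Reduction Of NCL To LA-MAPF

An NCL instance is a cubic multigraph with an orientation and a target edge $f^*$. We call its vertices *nodes* and name the three edge ends at each node $a,b,c$. An AND node is satisfied if $c$ is directed inward, or if both $a$ and $b$ are. An OR node is satisfied if at least one end is directed inward. All nodes are satisfied initially. A step reverses one edge and must keep them satisfied. The question is whether $f^*$ can ever be reversed.

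This problem is PSPACE-hard even if the graph is planar and every OR node is *protected*, meaning that its ends $a,b$ are never both inward in a reachable orientation [9, Theorem 11]. In these instances a loop at an AND node joins $a$ to $b$, so the direction of a loop never affects satisfaction. We assume that $f^*$ cannot be reversed in the first step, as otherwise the answer is immediate. In particular, $f^*$ is not a loop.

Fix rationals $r\in(\frac{\sqrt3}{4},\frac12]$ and $g\in(\frac{\sqrt3}{2},2r)$. All our vertices belong to the stretched triangular lattice
$$\Lambda=\{(i+j/2,\ jg):i,j\in\mathbb Z\},$$
which has spacing $1$. The graph may be complete, so the agents themselves must serve as walls.

### 5.1 Rooms

For $i\in\mathbb Z$ and $j\ge0$, the points $(i,2jg)$ form the *upper grid*, and the points $(i+\frac12,-(2j+1)g)$ form the *lower grid*. Each grid has horizontal *grid edges* of length $1$, vertical ones of length $2g$, and rectangular *cells* whose centers lie in $\Lambda$.

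The line $y=-g/2$ between the grids is the *seam*. A horizontal edge in a row $j=0$ is a *seam edge*. Its *opposite vertex* is the vertex of the other grid at distance $g$ from its midpoint.

For $t\in\mathbb Z$ and a layer $\ell\ge1$, the *block* $[t,\ell]$ consists of the $5\times3$ grid vertices with
$$|x-5t/2|\le2,\qquad 3\ell-3\le j\le3\ell-1.$$
It lies in the upper grid for even $t$ and in the lower grid for odd $t$. It is adjacent to $[t\pm2,\ell]$ and $[t,\ell\pm1]$. We call $[t,1]$ *seam block $t$*.

Below we choose disjoint connected sets of blocks, called *rooms*, and certain seam edges between different rooms, called *doors*. Take a rectangular array of blocks on both sides of the seam that surrounds all rooms with a margin of two blocks. Its unused blocks form the *filler*.

Put a *plug* at the center of every cell whose corners do not all lie in one room or all in the filler, unless a door is a side of that cell. The set $V$ consists of the vertices of the array and the plugs.

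The door between seam blocks $t-1$ and $t+1$ has its opposite vertex in the middle column of seam block $t$. We say that the room containing block $t$ *guards* this door.

**Lemma 9.** *(i) The vertices obstructing a grid edge are exactly the plugs of the cells it bounds and, for a seam edge, its opposite vertex.*

*(ii) Suppose that all holes lie in rooms and that no grid edge joins two holes. Then every legal move in the complete graph on $V$ either stays within a room or passes a door whose guarding room contains a hole.*

*Proof.* Compress the plane vertically by the factor $\frac{\sqrt3}{2g}$, so that $\Lambda$ becomes the equilateral lattice of side $1$. We measure in this picture. A distance of at most $\sqrt3/2$ corresponds to a true distance of at most $g<2r$. A distance of at least $1$ corresponds to a true distance of at least $1\ge2r$.

(i) Apart from its ends, exactly two lattice points are at distance less than $1$ from a grid edge, one on each side. Their distance is $\sqrt3/2$ for a horizontal edge and $1/2$ for a vertical one. They are the stated cell centers or the opposite vertex.

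(ii) Let $u\to v$ be legal, and let $\varphi\in[0^\circ,90^\circ]$ be the angle between $uv$ and the horizontal. We first show that $uv$ is a grid edge. Since $v$ is a hole, all its grid neighbors are occupied.

* Suppose $\varphi\le60^\circ$. Let $w$ be the horizontal grid neighbor of $v$ on the side of $u$. As $|vu|\ge1$, it projects onto the segment, at distance $\sin\varphi\le\sqrt3/2$. Legality forces $u=w$.
* Suppose $\varphi>60^\circ$ and $v$ has a vertical grid neighbor $w$ on the side of $u$. Then $u$ is at least two lattice rows from $v$, so $|vu|\ge\sqrt3=|vw|$. Thus $w$ projects onto the segment, at distance $\sqrt3\cos\varphi<\sqrt3/2$. Again $u=w$.
* Otherwise $\varphi>60^\circ$, $v$ is next to the seam, and $u$ lies across it. The two lattice neighbors of $v$ across the seam differ from $u$, and their directions from $v$ are within $60^\circ$ of that of $u$. So both obstruct $uv$. They are joined by a grid edge, so one is occupied, a contradiction.

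Plugs are occupied, so by (i) the edge $uv$ bounds no plugged cell. The vertical sides of a door's cell lie within blocks, and its side opposite the door bounds a plugged cell. Hence the only grid edges that leave a room and bound no plugged cell are the doors. By (i), passing a door requires a hole on its opposite vertex. ∎

The *skeleton* of a room consists of the following grid edges:

* the middle row and the middle column of each of its blocks;
* the edges joining middle rows, or middle columns, of adjacent blocks of the room;
* the vertical edge from each door end in the room to the middle row of its block.

The skeleton is connected. It contains the room's door ends and the opposite vertices of the doors that the room guards.

One room, the *target room*, will contain a $2\times2$ square of blocks. Let $w_0,w_1,w_2,w_3$ be the corners, in cyclic order, of the central cell of this square. Add to the skeleton the vertical edge from $w_0$ to the middle row of its block. The vertices $w_1,w_2,w_3$ are not on the skeleton. Let $E_0$ consist of all skeleton edges, all doors, and the four sides of this cell.

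**Lemma 10.** *We have $E_0\subseteq\mathrm{RNG}(V)$. A door is obstructed only by its opposite vertex, and all other edges of $E_0$ are clear.*

*Proof.* No edge of $E_0$ bounds a plugged cell, and only the doors are seam edges. So Lemma 9(i) gives the second statement.

Horizontal edges have length $\delta=1$, so their lunes contain no vertex. A lattice point in the lune of a vertical edge lies at its mid-height, at horizontal distance less than $\sqrt3g<2$. It is therefore the center of one of the two nearest cells on either side. For a vertical edge of $E_0$, each of these four cells lies within one room or is a door's cell, so none is plugged. ∎

### 5.2 Links

The rooms are grouped into *tracks*. Each track lies on one side of the seam and has exactly one hole. Doors join rooms of the same track, and blocks of different tracks are never adjacent.

A *link* between tracks $X$ and $Y$ on opposite sides consists of four consecutive seam blocks belonging, in order, to rooms
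$$X^-,\quad Y^+,\quad X^+,\quad Y^-.$$
There is a door between the two blocks of $X$, guarded by $Y^+$. There is also a door between the two blocks of $Y$, guarded by $X^+$. Every door in the construction belongs to a link.

### 5.3 Nodes

Each node has one track in the upper grid. Up to an even shift, its rooms use these seam blocks:

| Seam blocks | $0$ | $2,4$ | $6,8,10,12$ | $14$ |
|---|---|---|---|---|
| AND | $R_c$ | $R_0$ | $R_a$ | $R_b$ |
| OR | $R_c$ | $R_0$ | $R_a$ | $R_0$ |

At an OR node, $R_0$ also contains $[4,2],[6,2],\dots,[14,2]$, which makes it connected. The track has three links. In each row below, $Y$ denotes the lower track for that edge end.

| Link | Seam blocks | Rooms in order |
|---|---|---|
| $c$ | $-1,0,1,2$ | $Y^-,R_c,Y^+,R_0$ |
| $a$ | $4,5,6,7$ | $R_0,Y^+,R_a,Y^-$ |
| $b$ at AND | $12,13,14,15$ | $R_a,Y^+,R_b,Y^-$ |
| $b$ at OR | $11,12,13,14$ | $Y^-,R_a,Y^+,R_0$ |

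We say that a node track *holds* link $c$ when its hole is in $R_c$. An AND track holds $a$ when its hole is in $R_a$ or $R_b$, and holds $b$ when it is in $R_b$. An OR track holds both $a$ and $b$ when its hole is in $R_a$.

### 5.4 Edges

Every planar graph has a crossing-free drawing, computable in polynomial time, in which the vertices lie on a line and each edge crosses that line at most once [11]. Apply this with the seam as the line, temporarily subdividing loops and parallel edges. Redraw a small neighborhood of each node so that its three edges leave downward with $c$ leftmost, exchanging the names $a$ and $b$ if necessary. Each edge is now a chain of $O(1)$ arcs on alternating sides of the seam, beginning and ending below it.

Place the node tracks, and one link for each crossing of the seam, in their order along the seam. Leave at least four unused seam blocks between consecutive ones.

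Each arc becomes a track with three rooms. Its two *end rooms* are the single blocks $Y^+$ of its two links. Its *middle room* joins its two blocks $Y^-$ by two vertical legs and a horizontal bar. The bar occupies layers $3h+1$ and $3h+2$, where $h=1$ for an innermost arc, and otherwise $h$ is one more than the largest value of an enclosed arc.

Since the arcs do not cross, blocks of different tracks are disjoint and nonadjacent. An arc track *holds* one of its links when its hole is in the end room at that link.

### 5.5 Start and goal

The *standard state* of a reachable orientation places the holes in rooms as follows.

* A node's hole is in $R_c$ if $c$ is outward. Otherwise it is in $R_b$ for AND and in $R_a$ for OR.
* Each arc track has its hole in the end room toward the head of its edge, with one exception. If the head is an end $a$ or $b$ of a node whose $c$ is inward, the arc track at that head has its hole in the middle room.

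The target room is the middle room of the arc track at the initial head of $f^*$. It contains no hole in the initial standard state, because $f^*$ cannot be reversed in the first step.

In $C_0$, the holes are skeleton vertices in the rooms prescribed by the initial standard state. Every other vertex of $V$ carries an agent. The agents on $w_1,w_2,w_3$ have the goals $w_3,w_1,w_2$, respectively. Every other agent's goal is its start.

## 6 Correctness of reduction

Let $G$ be any graph on $V$ that contains $E_0$.

### 6.1 NCL to LA-MAPF

**Lemma 11.** *If $f^*$ can be reversed, the LA-MAPF instance on $G$ is solvable.*

*Proof.* By Lemma 10, a hole can travel freely on the skeleton of its room. It can also pass a door whenever the guarding room has a hole, after that hole has gone to the opposite vertex. We use only these operations to simulate NCL, and we omit reversals of loops.

Let a step change the orientation $O$ to $O'$ by reversing an edge $f$ with head $u$ and tail $u'$. Let $Y_1,\dots,Y_s$ be the tracks of $f$, starting from $u$. We go from the standard state of $O$ to that of $O'$ in three phases.

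*Phase 1* brings the hole of $Y_1$ to its middle room. It also puts the track of $u$, and the tracks of the other edges directed into $u$, in their states for $O'$.

Suppose $f$ is the end $a$ or $b$ of $u$. Then $c$ is inward, because $O'$ satisfies $u$ and, at an OR node, protection makes the other of $a,b$ outward. So there is nothing to do.

Suppose $f$ is the end $c$ of an AND node. Then $a$ and $b$ are inward, and the holes of their tracks at $u$ are in middle rooms. Proceed as follows.

1. The hole of the track at $b$ enters its end room at $u$, and the node's hole moves from $R_b$ to $R_a$.
2. The hole of the track at $a$ enters its end room at $u$, and the node's hole moves to $R_0$.
3. The node's hole moves to $R_c$, and the hole of $Y_1$ moves to its middle room.

Each door used has a hole in its guarding room. If $f$ is the end $c$ of an OR node, exactly one of $a,b$ is inward. Perform step 2 with that link, and then step 3.

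*Phase 2.* For $i=1,\dots,s-1$, the hole of $Y_i$ enters its end room at the link with $Y_{i+1}$. Then the hole of $Y_{i+1}$ moves to its middle room.

*Phase 3.* The current state is exactly the one that Phase 1 produces at $u'$ for the opposite step, from $O'$ to $O$. Run that phase backward.

Follow this simulation until a hole enters the target room, which happens no later than Phase 1 of the first reversal of $f^*$. Bring that hole to $w_0$ along the skeleton, and call the plan so far $\Pi$. No move of $\Pi$ starts or ends at $w_1$, $w_2$ or $w_3$. Now perform
$$w_1\to w_0,\quad w_2\to w_1,\quad w_3\to w_2,\quad w_0\to w_3.$$
These moves put the three agents on their goals and restore the occupied set. Running $\Pi$ backward returns every other agent to its start. ∎

### 6.2 LA-MAPF to NCL

**Lemma 12.** *If the LA-MAPF instance on $G$ is solvable, then $f^*$ can be reversed.*

*Proof.* No grid edge joins different tracks. By induction along the plan, Lemma 9(ii) therefore applies at every move. Each track keeps its one hole, and this hole changes rooms only through a door whose guarding room has a hole.

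We claim the following invariant. *Every link is held by at least one of its two tracks, except that at an OR node we require this for only one of the links $a,b$.* It is true in the initial standard state. When a hole passes a door of a link, the other track holds that link, since its hole is in the guarding room. The move affects no other link, except that an OR track changes its hold on $a$ and $b$ together. In that case the link just passed is one of these two, and it is still held. This proves the claim.

Say that an edge *points to* one of its ends if its arc track at that end holds the link with the node. An edge with $s$ tracks has $s-1$ internal links, all of which are held, and each of its tracks holds at most one link. So it points to at most one end.

If the edge at the end $c$ of a node does not point to that end, the node's hole is in $R_c$. The node track then holds neither $a$ nor $b$. By the invariant, both of these ends are pointed to at an AND node, and at least one is at an OR node. Thus every node is always satisfied by the edges pointing to it.

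Direct each edge toward the end it pointed to most recently, keeping its initial direction if there is none. This starts as the given orientation, always satisfies all nodes, and changes in at most one edge per move. It is therefore a valid NCL sequence.

The agent on $w_1$ must move, so at some time the target room contains a hole. At that time $f^*$ does not point to its initial head, which is thus satisfied by other edges. Either $f^*$ has already been reversed, or it can be reversed now. ∎

## 7 On The Complexity Threshold Of LA-MAPF

**Theorem 13.** *If $2r\le\delta$ and the clear edges form a connected spanning subgraph of $G$, then LA-MAPF can be decided in polynomial time. For a solvable instance, an explicit plan can be produced in polynomial time.*

*Proof.* A move along an edge that is not clear needs at least two holes. So if there is at most one hole, apply (F1) to the graph of clear edges. Otherwise run Algorithm 1. By (F3) and Lemma 7, the group in line 4 is $\Gamma$, so the answer is correct. The returned plan leads from $C_0$ through $\pi C_0$ to $\pi C=C_{\rm goal}$. Lines 1–4 take polynomial time, and so does line 5 by Lemma 8. ∎

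**Theorem 14.** *Fix a proximity rule, and consider LA-MAPF on the graphs it produces.*

*(a) Instances with $r\le\frac{\sqrt3}{4}\delta$ can be decided in polynomial time, and a plan can be produced in polynomial time when one exists.*

*(b) For every fixed rational $r\in(\frac{\sqrt3}{4},\frac12]$, the problem is PSPACE-complete for $\delta=1$, even if all but three agents start at their goals.*

*Proof.* (a) The graph contains $\mathrm{RNG}(V)$, which is connected. Its edges are clear by Lemma 1, so Theorem 13 applies.

(b) LA-MAPF is in PSPACE [18, Lemma 3]. For an NCL instance with $N$ nodes, Section 5 builds in polynomial time a set $V$ of $O(N^2)$ rational points with spacing $1$. By Lemma 10, the graph that the rule produces on $V$ contains $E_0$. By Lemmas 11 and 12, the resulting instance is solvable iff $f^*$ can be reversed. ∎

Another common rule joins all pairs within a *connection radius* $R$. The resulting disk graph need not contain the RNG, but it has the same threshold.

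**Corollary 15.** *Theorem 14(a) holds for disk graphs with any connection radius. Theorem 14(b) holds for disk graphs with any fixed rational connection radius $R\ge2$.*

*Proof.* Let $r\le\frac{\sqrt3}{4}\delta$. By Lemma 1, a vertex obstructing an edge is adjacent to both its ends, so different components do not interact. The ends of each edge are joined by a path of RNG edges of length at most $R$, and these edges are clear. Answer NO if some agent's goal lies outside its component, and otherwise apply Theorem 13 to each component.

For hardness, all edges of $E_0$ have length at most $2g<2$, so the disk graph contains $E_0$. ∎

## 8 Discussion

Section 4 uses no geometry. It applies whenever each edge has a known set of vertices that must be empty, and the edges for which this set is empty connect the graph. Lemma 1 holds in every dimension, and hence so does Theorem 14(a).

Our proximity rules do not account for static obstacles. Deleting edges that hit obstacles can disconnect the clear edges, and then Theorem 14(a) gives no guarantee. Theorem 13 still applies if they remain connected, which is easy to test.

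The reduction also works for $G=(V,E_0)$. This strengthens the result of [18] on plane graphs with axis-parallel edges: hardness persists when no two standing agents can overlap.

## 9 Conclusions And Future Work

For disks that move one at a time, every proximity rule has the same complexity threshold. LA-MAPF has a complete polynomial-time planner up to $r/\delta=\sqrt3/4$, and it is PSPACE-complete at every larger rational ratio up to $1/2$. Choosing a denser proximity rule does not move the threshold. Keeping the points at least $4r/\sqrt3\approx2.31\,r$ apart suffices for tractability under all of them.

We have not optimized the planner, and its polynomial bounds are large. It would be useful to know whether $O(n^3)$ moves always suffice under the assumptions of Theorem 13, as they do for point agents [12]. It is also open whether a common threshold exists when several agents may move at once.

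## References

[1] M. Abrahamsen, K. Buchin, M. Buchin, L. Kleist, M. Löffler, L. Schlipf, A. Schulz, J. Stade. Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings. arXiv:2412.21017.

[2] A. Agafonov, K. Yakovlev. Multi-agent path finding for large agents is intractable. *ECAI*, 4856–4863, 2025. arXiv:2505.10387.

[3] V. Auletta, A. Monti, M. Parente, P. Persiano. A linear-time algorithm for the feasibility of pebble motion on trees. *Algorithmica* 23:223–245, 1999.

[4] R. Chinta, S. D. Han, J. Yu. Coordinating the motion of labeled discs with optimality guarantees under extreme density. *WAFR*, 2018.

[5] S. Dergachev, K. Yakovlev. Towards a complete multi-agent pathfinding algorithm for large agents. *MICAI*, 2022. arXiv:2208.12236.

[6] J. R. Driscoll, M. L. Furst. Computing short generator sequences. *Information and Computation* 72, 1987.

[7] T. Farhana, O. Filtser, S. Goldshtein. Unlabeled multi-robot motion planning with improved separation trade-offs. arXiv:2603.19502, 2026.

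[8] M. Furst, J. Hopcroft, E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.

[9] R. A. Hearn, E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science* 343:72–96, 2005. Numbering as in arXiv:cs/0205005.

[10] J. Jäckle, A. Krönig. A kinetic lattice-gas model for the triangular lattice with strong dynamic correlations. I. Self-diffusion. *Journal of Physics: Condensed Matter* 6, 1994.

[11] M. Kaufmann, R. Wiese. Embedding vertices at points: few bends suffice for planar graphs. *Journal of Graph Algorithms and Applications* 6(1), 2002.

[12] D. Kornhauser, G. Miller, P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*, 241–250, 1984.

[13] J. Li, P. Surynek, A. Felner, H. Ma, T. K. S. Kumar, S. Koenig. Multi-agent path finding for large agents. *AAAI*, 2019.

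[14] P. McKenzie. Permutations of bounded degree generate groups of polynomial diameter. *Information Processing Letters* 19, 1984.

[15] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[16] G. T. Toussaint. The relative neighbourhood graph of a finite planar set. *Pattern Recognition* 12, 1980.

[17] J. Yu. A linear time algorithm for the feasibility of pebble motion on graphs. arXiv:1301.2342, 2013.

[18] M. Zhang, N. Kamiyama, K. Yoshiwatari. PSPACE-completeness of multi-agent path finding for large agents. arXiv:2608.12955, 2026.
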